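# Testing random variables for many independence statements at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be the joint distribution of a fixed number of discrete random variables, and consider a list of unconditional independence statements about groups of these variables. Different statements may overlap arbitrarily. Let $D$ be the largest number of values of one group, and $d$ the largest number of values of all the variables in one statement. For every list and every fixed $\epsilon$, we show that $O(D+\sqrt d)$ samples suffice to test whether $p$ satisfies the whole list or is $\epsilon$-far in $L_1$ from every distribution that does.

For $\epsilon\le1/7$, every list requires $\Omega(\sqrt d)$ samples. The exponent of $D$ cannot be lowered in general. For $j\ge3$ and $\gamma>0$, testing the no-signalling conditions among $j$ parties with $n$ inputs and a suitable number $n^{o(1)}$ of outputs requires $n^{j-1-\gamma}$ samples, at an accuracy depending on $j$ and $\gamma$. Each condition alone can be tested with $n^{(2j-1)/3+o(1)}$ samples.

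We also construct lists with $D\le d^\gamma$ that require $d^{1-\gamma}$ samples in each of three situations: when $\epsilon$ is a small multiple of $1/\log d$; when the groups must also have explicitly given distributions; and, under the randomized Exponential Time Hypothesis, when the running time is bounded by a prescribed polynomial in $d$.

## 1 Introduction

Nadia supervises an experiment that runs at three sites. In each round every site draws one of many treatments at random and records an outcome. Her analysis assumes that the draw at each site is independent of everything drawn or recorded at the other two. She has too few rounds to estimate the joint distribution, so she applies a sublinear independence test to each of the three assumptions. All three pass. May she conclude that her experiment is close to one in which the three assumptions hold together?

In general, we receive independent samples of $(V_1,\dots,V_k)$ and a list of statements, each saying that certain disjoint groups of the variables are mutually independent. We must decide whether the distribution satisfies the entire list or is far from every distribution that does. Such lists express $r$-wise independence, $m$-dependence, the covariance graph and marginal independence models of statistics [10, 7], and the no-signalling conditions of physics. Can every list be tested with far fewer samples than its statements have cells? Is a list ever harder than its hardest statement?

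A single statement is well understood. Batu, Fischer, Fortnow, Kumar, Rubinfeld and White [6] gave two tests for independence over $[n]\times[m]$ with $n\ge m$. The first learns both marginals and uses $\tilde O(n)$ samples. The second avoids learning the larger marginal and uses $\tilde O(n^{2/3}m^{1/3})$, which is optimal up to logarithmic factors [6, 19, 9]. Acharya, Daskalakis and Kamath [1] and Diakonikolas and Kane [9] treat statements with several groups.

Testing a list one statement at a time requires a repair theorem, saying that a distribution which nearly satisfies each statement is near one that satisfies them all. Such theorems underlie the tests for $r$-wise independence [4, 3, 22], and Holenstein [14] proved one for two no-signalling parties. With more parties, the bound of Lancien and Winter [18] depends on the alphabet sizes, and the work of Holmgren and Yang [15] and Holden and Kalai [13] shows that relaxed and exact no-signalling games behave differently. We know of no earlier sublinear test for arbitrary lists.

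**Our results.** Let $D$ be the largest domain size of a group, $d$ that of a whole statement, and $N$ that of all $k$ variables. The number of variables is fixed and the alphabets grow.

For every list and every fixed $\epsilon$, we give a test that uses $O(D+\sqrt d)$ samples (Section 3). A variant uses $O(D\log D+\sqrt d)$ samples and time polynomial in $N$. Every list needs $\Omega(\sqrt d)$ samples when $\epsilon\le1/7$. For such $\epsilon$ this determines the sample complexity, up to a constant factor, of every list with $D\le\sqrt d$. In particular, the first bound of [6] extends to any list of $n\times m$ statements.

The second bound of [6] does not extend (Section 4). Consider Nadia's problem with $j\ge3$ sites, $n$ treatments and $2^{c\sqrt{\log n}}$ outcomes, for a suitable $c=c(j)$. For every $\gamma>0$ there is a fixed accuracy at which it requires $n^{j-1-\gamma}$ samples, and our test uses $n^{j-1+o(1)}$. With three sites the exponent is thus $2$, while each statement alone has exponent $5/3$. Since $N=n^{j+o(1)}$, no bound $N^{1-\gamma}$ with a universal $\gamma>0$ holds for all lists and all fixed accuracies.

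Our upper bound has three restrictions, and Section 5 shows that each is needed. In each case we give, for every $\gamma>0$, a list with $D\le d^\gamma$ that requires $d^{1-\gamma}$ samples.

- The hidden constant is exponential in a power of $1/\epsilon$. Our first list is hard when $\epsilon$ is a small multiple of $1/\log d$, so a factor $2^{\Omega(1/\epsilon)}$ is unavoidable.
- The list may not contain identity statements, which prescribe the distribution of a group. Adding them makes the same list hard at a fixed accuracy. So the two tasks of [6], when imposed together, can cost almost as much as learning the tables they mention.
- The running time is polynomial in $N$, which can be much larger than $d$. Under the randomized Exponential Time Hypothesis, for every $a$ some list is hard at a fixed accuracy for tests that run in time $d^a$.

In all three cases $\tilde O(d)$ samples suffice. We do not determine the exponent of each individual list with $D>\sqrt d$, and the $O(D+\sqrt d)$ bound does not cover conditional independence.

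**Overview of our techniques.** Our test checks each statement, learns the distribution of each group, and asks whether some exact solution $q$ has nearly those group distributions. Such a $q$ may be very far from $p$. We show that it can nevertheless be used to repair $p$. After a small random erasure of coordinates, the marginals of $q$ can be transferred exactly onto a distribution close to $p$. The erasure bounds the dual linear program in $L_1$, independently of the alphabets. To replace the search for $q$ by a linear program, we round in the Möbius coordinates of [10, 7].

The lower bounds exploit the fact that independence forces rare combinations of common values to occur. At these combinations we enforce inequalities between conditional probabilities. In Section 4 the inequalities form trees, and a violation at the roots can be removed only by changing a constant fraction of the leaves. We hide the violation by matching moments at every level. Moment matching is standard [21], and it was applied to order constraints in [2].

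To express the inequalities through independence, we secret-share the relevant bits and add local checks that reveal nothing. This idea comes from secure computation and zero knowledge [12, 11, 17]; see [5] for its use with no-signalling boxes.

## 2 Preliminary tools

The variable $V_i$ takes values in a finite set $\Omega_i$ with at least two elements. For $S\subseteq[k]$, write $\Omega_S=\prod_{i\in S}\Omega_i$, and let $p_S$ be the marginal of $p$ on $S$. Put $\Omega=\Omega_{[k]}$ and $N=|\Omega|$. We write $|p-q|$ for the $L_1$ distance, and $x_{-i}$ for the tuple $x$ without its $i$-th coordinate.

An *$\epsilon$-test* for a set of distributions outputs PASS on its members and FAIL on distributions at distance more than $\epsilon$ from it, each with probability at least $2/3$. We assume $0<\epsilon\le1$.

### 2.1 Statements and lists

**Definition 1** *A* statement *$\sigma$ is a family of at least two disjoint nonempty subsets of $[k]$, called its* groups. *Their union $T$ is its* scope. *The statement* holds *for $p$ if $p_T=\prod_{A\in\sigma}p_A$. It holds* within a factor $\lambda$ *if, at every point of $\Omega_T$, each side is at most $\lambda$ times the other.*

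*For a nonempty list $\Sigma$ of distinct statements, $M(\Sigma)$ is the set of distributions for which all of them hold. We let $D$ be the maximum of $|\Omega_A|$ over its groups, and $d$ the maximum of $|\Omega_T|$ over its scopes.*

A product of channels is a positive linear map that sends product distributions to product distributions. This gives the following.

**Observation 2** *If a statement holds for $p$, exactly or within a factor $\lambda$, then it still does so after the variables are passed through independent channels.*

### 2.2 Erasing and smoothing

Fix $0<\eta\le1/2$. Let $\bot$ be a new symbol and let $\bar\Omega=\prod_i(\Omega_i\cup\{\bot\})$. The distribution $p^\eta$ over $\bar\Omega$ is obtained from $p$ by replacing each coordinate with $\bot$, independently with probability $\eta$.

To *refill* a sample, we replace each $\bot$ by an independent uniform symbol. Refilling $p^\eta$ gives the *smoothed* distribution $\tilde p$. It satisfies
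$$|\tilde p-p|\le2k\eta\qquad\text{and}\qquad\tilde p_S(x_S)\ge\eta^k/|\Omega_S|.$$

### 2.3 Distance to prescribed marginals

Let $\mathcal T$ be a nonempty family of subsets of $[k]$. Let $\mathcal R(q)$ be the set of distributions $r$ with $r_T=q_T$ for all $T\in\mathcal T$. Let $\mathcal L$ be the space of functions of the form $\sum_{T\in\mathcal T}f_T(x_T)$.

**Lemma 3** *For distributions $p,q$ over any finite product space,*
$$\tfrac12\min_{r\in\mathcal R(q)}|p-r|=\sup\{\mathrm E_p\min(F,1)-\mathrm E_qF:\ F\in\mathcal L,\ F\ge0\}.$$

PROOF: By the minimax theorem, the left side is the maximum over $0\le f\le1$ of $\mathrm E_pf-\max_{r\in\mathcal R(q)}\mathrm E_rf$. By linear programming duality, the inner maximum equals $\min\{\mathrm E_qF:F\in\mathcal L,\ F\ge f\}$. For a given $F\ge0$, the best choice of $f$ is $\min(F,1)$. ■

Uniform convergence now gives a baseline, which also covers identity statements.

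**Proposition 4** *Any nonempty property that depends only on the marginals $(p_T)_{T\in\mathcal T}$ has an $\epsilon$-test using $O(\epsilon^{-2}\sum_{T\in\mathcal T}|\Omega_T|)$ samples.*

PROOF: The sets $\{F>u\}$, for $F\in\mathcal L$ and real $u$, have VC dimension at most $\dim\mathcal L\le\sum_T|\Omega_T|$. So, with probability at least $2/3$, the empirical distribution gives all of them the right probability to within $\epsilon/5$ (see [8]).

For $F\ge0$ we have $\mathrm E\min(F,1)=\int_0^1\Pr[F>u]\,du$. By Lemma 3, the empirical and true distances to every $\mathcal R(q)$ then differ by at most $2\epsilon/5$. The property is a union of such sets, so it suffices to compare the empirical distance with $\epsilon/2$. ■

### 2.4 Earlier results that we use

**Theorem 5 ([1])** *For fixed $t$, the product distributions over $[n_1]\times\dots\times[n_t]$ have a polynomial time $\tau$-test using $O(\tau^{-2}(\sqrt{n_1\cdots n_t}+\sum_in_i))$ samples.*

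The distance between two product distributions is at most the sum of the distances between their factors. It follows, as in [6, Proposition 1], that a distribution within $\tau$ of some product of $t$ factors is within $(t+1)\tau$ of the product of its own marginals.

We also use two standard facts about the empirical distribution over $n$ points, each holding with any desired constant probability. With $O(n/\tau^2)$ samples it is within $\tau$ of the truth in $L_1$. If all probabilities are at least $\theta/n$, then with $O(n\log n/(\theta\tau^2))$ samples it is within a factor $1+\tau$ at every point.

## 3 Testing a list of statements

We first show how to transfer marginals from one distribution to another (Section 3.1). We then turn statements that hold within a small factor into exact ones (Section 3.2). Section 3.3 gives the test.

### 3.1 Transferring marginals

**Lemma 6** *Let $\Lambda=\exp((6/\eta)^{k+1})$ and $\delta=\eta/(6\cdot4^k\Lambda)$. Suppose that $|p_T-q_T|\le\delta$ for all $T\in\mathcal T$. Then there is a distribution $r$ over $\bar\Omega$ such that $r_T=(q^\eta)_T$ for all $T\in\mathcal T$ and $|r-p^\eta|\le2\eta$.*

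PROOF: We apply Lemma 3 over $\bar\Omega$. Let $F\in\mathcal L$ be nonnegative. We must show that $\mathrm E_{p^\eta}\min(F,1)\le\mathrm E_{q^\eta}F+\eta$, so we may assume $\mathrm E_{q^\eta}F\le1$.

Let $x|_U$ be $x$ with every coordinate outside $U$ erased, and put
$$F_S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(x|_U).$$
Then $F=\sum_{S\subseteq[k]}F_S$, and $F_S$ depends only on $x_S$. Also $F_S=0$ unless $S$ is contained in a member of $\mathcal T$, because the alternating sum annihilates any function that ignores a coordinate of $S$.

Under $q^\eta$, the distribution of $x|_U$ is that of $x$ conditioned on the erasure of all coordinates outside $U$. This event has probability at least $\eta^k$. Since $F\ge0$, we get $\mathrm E_{q^\eta}F(x|_U)\le\eta^{-k}$, and hence
$$\sum_S\mathrm E_{q^\eta}|F_S|\le(3/\eta)^k.$$

Let $\theta(\lambda)=\sum_S\Pr_{q^\eta}[|F_S|>\lambda]$. Then $\int_1^\Lambda\theta(\lambda)\,d\lambda\le(3/\eta)^k$, so some $\lambda\in[1,\Lambda]$ satisfies
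$$\lambda\,\theta(\lambda)\le\frac{(3/\eta)^k}{\ln\Lambda}=\frac{\eta}{6\cdot2^k}.$$

Truncate each $F_S$ to $[-\lambda,\lambda]$ and let $G$ be the sum of the truncations. Let $E$ be the event that $|F_S|>\lambda$ for some $S$. Outside $E$ we have $G=F$, and everywhere $|G|\le2^k\lambda$. Therefore
$$\min(F,1)\le G+2^{k+1}\lambda\mathbf 1_E,\qquad G\le F+2^k\lambda\mathbf 1_E.$$

The marginals of $p^\eta$ and $q^\eta$ are $\delta$-close on every $S$ with $F_S\ne0$. This gives
$$\mathrm E_{p^\eta}G\le\mathrm E_{q^\eta}G+2^k\lambda\delta,\qquad\Pr_{p^\eta}[E]\le\theta(\lambda)+2^k\delta.$$
Together with $\Pr_{q^\eta}[E]\le\theta(\lambda)$, these inequalities yield
$$\mathrm E_{p^\eta}\min(F,1)-\mathrm E_{q^\eta}F\le3\cdot2^k\lambda\theta(\lambda)+3\cdot4^k\Lambda\delta\le\eta.\qquad■$$

### 3.2 Making the statements exact

**Lemma 7** *Let $\rho=\eta^{k+1}/(k2^{k+1})$. If every statement of $\Sigma$ holds for $q$ within a factor $e^\rho$, then $q$ is within $(2k+1)\eta$ of $M(\Sigma)$.*

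PROOF: Say that a statement *splits* $S$ if $S$ lies in its scope and meets at least two of its groups. Call a nonempty set *connected* if no statement of $\Sigma$ splits it. Singletons are connected, and so is the union of two intersecting connected sets. Hence the maximal connected subsets of $S$ partition $S$.

Let $Q_S$ be the product of the marginals $q_C$ over the parts $C$ of this partition, with $Q_\emptyset=1$. If $S$ lies in the scope of $\sigma$, each connected subset of $S$ lies in one group of $\sigma$. Thus
$$Q_S=\prod_{A\in\sigma}Q_{S\cap A}.\tag{1}$$
By summing out coordinates, $q_S$ is within a factor $e^\rho$ of $\prod_{A\in\sigma}q_{S\cap A}$. Induction on $|S|$ now shows that $Q_S$ is within a factor $e^{(|S|-1)\rho}$ of $q_S$ for all nonempty $S$. In particular, $|Q_S(x_S)-q_S(x_S)|\le2k\rho\,q_S(x_S)$.

Write $(x_S,\bot)$ for the point of $\bar\Omega$ that equals $x_S\in\Omega_S$ on $S$ and is erased elsewhere. Define a signed measure by
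$$r(x_S,\bot)=\sum_{U\supseteq S}(-1)^{|U\setminus S|}(1-\eta)^{|U|}\sum_{x_{U\setminus S}\in\Omega_{U\setminus S}}Q_U(x_U).$$
By Möbius inversion,
$$r(\{V_S=x_S\})=(1-\eta)^{|S|}Q_S(x_S)\qquad\text{for }x_S\in\Omega_S.\tag{2}$$
The case $S=\emptyset$ shows that $r$ has total mass one.

With $q_U$ in place of $Q_U$, the defining formula gives $q^\eta(x_S,\bot)=(1-\eta)^{|S|}\eta^{k-|S|}q_S(x_S)$. So at every point $r$ differs from $q^\eta$ by at most $2^{k+1}k\rho\eta^{-k}q^\eta=\eta q^\eta$. It follows that $r$ is a distribution within $\eta$ of $q^\eta$.

For a group $A$, the indicators of the events $\{V_S=x_S\}$ with $S\subseteq A$ and $x_S\in\Omega_S$ span all functions of $V_A$ over the enlarged alphabets. Equations (1) and (2) therefore show that every statement holds for $r$. Refilling $r$ gives a member of $M(\Sigma)$ within $\eta$ of $\tilde q$. ■

**Corollary 8** *Suppose that every statement of $\Sigma$ holds for $q$ within a factor $e^\rho$, and that $|p_T-q_T|\le\delta$ for every scope $T$. Then $p$ is within $6k\eta$ of $M(\Sigma)$.*

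PROOF: Refill the distribution given by Lemma 6. The result is within $(2k+2)\eta$ of $p$ and agrees with $\tilde q$ on every scope. By Observation 2, Lemma 7 applies to it. The total distance is at most $(4k+3)\eta\le6k\eta$. ■

### 3.3 The test

**Theorem 9** *Fix $k$ and $\epsilon$. For every list $\Sigma$ on $k$ variables, $M(\Sigma)$ has $\epsilon$-tests that use*

*(1) $O(D+\sqrt d)$ samples;*

*(2) $O(D\log D+\sqrt d)$ samples and time polynomial in $N$;*

*(3) $O(d\log d)$ samples and time $\tilde O(d)$.*

*The constants in the sample bounds are at most $\exp((k/\epsilon)^{O(k)})$.*

PROOF: Set $\eta=\epsilon/(8k)$ and take $\delta$ and $\rho$ from Lemmas 6 and 7. Note that $\delta\le\rho$. Fix a rational $\tau$ between $\delta/(20k^2)$ and $\delta/(10k^2)$.

> **Algorithm** *TestList*$(p,\Sigma,\epsilon)$
>
> (1) Smooth every sample, so that the samples come from $\tilde p$.
>
> (2) For each statement, run the $\tau$-test of Theorem 5 on its groups. If any of these fails, then FAIL.
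>
> (3) For each group $A$, compute the empirical distribution $\hat p_A$ from $O(D/\tau^2)$ samples.
>
> (4) If some $q\in M(\Sigma)$ has $|q_A-\hat p_A|\le\tau$ for every group $A$, then PASS. Otherwise FAIL.

The number of statements is bounded in terms of $k$. After amplification we may therefore assume that no test in step (2) errs, and that $|\hat p_A-\tilde p_A|\le\tau$ for all groups. If $p\in M(\Sigma)$, then $\tilde p\in M(\Sigma)$ and the algorithm passes with $q=\tilde p$.

Suppose conversely that the algorithm passes. For a statement $\sigma$ with scope $T$, let $P_\sigma=\prod_{A\in\sigma}\hat p_A$. Steps (2) and (3) give $|\tilde p_T-P_\sigma|\le(2k+1)\tau$, and step (4) gives $|q_T-P_\sigma|\le k\tau$. So $|\tilde p_T-q_T|\le\delta$. By Corollary 8, $\tilde p$ is within $6k\eta$ of $M(\Sigma)$, and $p$ is within $8k\eta=\epsilon$. This proves part (1).

For part (2), use $O(D\log D)$ samples in step (3), so that $\hat p_A$ is within a factor $1+\tau$ of $\tilde p_A$ everywhere. In step (4), look instead for any distribution $q$ over $\Omega$ with
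$$(1+\tau)^{-k}P_\sigma\le q_T\le(1+\tau)^kP_\sigma\qquad\text{for all }\sigma\in\Sigma.$$
This is a linear program in $N$ unknowns. If $p\in M(\Sigma)$, then $\tilde p$ is feasible.

For any feasible $q$, each $q_A$ is within a factor $(1+\tau)^k$ of $\hat p_A$. So every statement holds for $q$ within a factor $(1+\tau)^{k+k^2}\le e^\rho$. Moreover $|q_T-P_\sigma|\le2k\tau$, and hence $|\tilde p_T-q_T|\le(4k+1)\tau\le\delta$. Corollary 8 applies as before.

For part (3), estimate $\tilde p_T$ within a factor $1+\tau$ for every scope $T$. Pass if each statement holds for the estimate of its scope within a factor $(1+\tau)^{k+1}$. Members of $M(\Sigma)$ pass. If $p$ passes, then every statement holds for $\tilde p$ within a factor $(1+\tau)^{2k+2}\le e^\rho$, and Lemma 7 applies. ■

**Proposition 10** *For every list and every $\epsilon\le1/7$, an $\epsilon$-test for $M(\Sigma)$ requires $\Omega(\sqrt d)$ samples.*

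PROOF: The uniform distribution belongs to $M(\Sigma)$. Take a statement with $|\Omega_T|=d$ and one of its groups $A$, and view $\Omega_T$ as the matrix $\Omega_A\times\Omega_{T\setminus A}$. Cover at least $4/9$ of its cells by disjoint $2\times2$ blocks. Starting from the uniform distribution, move the mass of each block evenly onto one of its two diagonals, chosen at random. Leave the other variables uniform and independent.

Both marginals of the matrix remain uniform, so the result is at distance at least $4/27>1/7$ from $M(\Sigma)$. Until some block is hit twice, its samples cannot be distinguished from uniform samples. Among $s$ samples such a repetition has probability $O(s^2/d)$. ■

## 4 Lower bound for lists with large groups

Suppose that party $i\in[j]$ has an input $X_i$ and an output $Y_i$. The *no-signalling list* consists of the $j$ statements
$$X_i\ \text{ is independent of }\ (X_{-i},Y_{-i}).$$

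**Theorem 11** *For every $j\ge3$ there is a constant $c$ with the following property. For every $\gamma>0$ there is an $\epsilon>0$ such that, for all large $n$, an $\epsilon$-test for the no-signalling list with $n$ inputs and at least $2^{c\sqrt{\log n}}$ outputs per party requires $n^{j-1-\gamma}$ samples.*

When there are $n^{o(1)}$ outputs we have $D=n^{j-1+o(1)}$ and $d=nD$, so Theorem 9 matches this exponent. We first build a hard system of inequalities, and then encode it in the outputs.

### 4.1 Hiding a violated inequality

Let $m\ge1$. Let $G$ be a set of size $n$ with a distinguished element $0$, and let $B$ be a set with $n\le|B|\le n^2$. A *point* is a tuple $x=(t,\ell_1,\dots,\ell_m)\in B\times G^m$. The points $(t,0,\dots,0)$ are the *origins*.

**Definition 12** *A* monotone channel *assigns to every point $x$ a distribution of bits $Z_1,\dots,Z_{m+1}$ such that $Z_{m+1}$ is unbiased, and $Z_i\le Z_{i+1}$ with probability one whenever $\ell_i=0$. It is* invariant *if, for each $i\le m$, the function $\Pr[Z_i=1\mid x]$ does not depend on $\ell_i$.*

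An invariant channel has $\Pr[Z_1=1\mid x]\le1/2$ everywhere, as one sees by setting $\ell_1,\dots,\ell_m$ to zero in turn. The next lemma says that a gross failure of this bound can be hard to detect.

**Lemma 13** *For every $m\ge1$ and $0<\gamma<1$ there is an $\alpha>0$, and there are random monotone channels $K_0$ and $K_1$, such that the following hold as $n\to\infty$.*

*(1) $K_0$ is invariant. In $K_1$, for each $i\le m$, the function $\Pr[Z_i=1\mid x]$ agrees outside the origins with a $[0,1]$-valued function that does not depend on $\ell_i$.*

*(2) With probability $1-o(1)$, $K_1$ has $\Pr[Z_1=1\mid x]=1$ on at least an $\alpha$ fraction of the points.*

*(3) Draw the channel once, and then draw $s\le|B|n^{m-1-\gamma}$ independent pairs $(x,Z)$ with $x$ uniform. The distributions of these samples for $K_0$ and for $K_1$ are at distance $o(1)$.*

PROOF: *The trees.* A *node of level $i$* is a set of $n$ points that differ only in $\ell_i$. For $i<m$, its *parent* is the node of level $i+1$ through its unique point with $\ell_i=0$. The nodes of level $m$ through the origins are the *roots*. Every node of level $1$ lies in the tree of a root. Each of these trees is a complete $n$-ary tree with $m$ levels.

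*The values.* Let $J=\lceil(m+2)/\gamma\rceil$. Let $\mu_i$ be uniform on $J+2$ distinct numbers in the interval $I_i=[\frac{i-1}{4m},\frac{i}{4m}]$. Lagrange interpolation gives weights $\lambda_a$ on these numbers such that $P(1)=\sum_a\lambda_aP(a)$ for every polynomial $P$ of degree at most $J+1$.

Define $\nu_i(1)=\beta$ and $\nu_i(a)=\mu_i(a)-\beta\lambda_a$, where $\beta>0$ is a constant small enough that $\nu_i\ge\mu_i/2$ for all $i$. Then $\nu_i$ is a distribution with the same first $J+1$ moments as $\mu_i$.

*The channels.* Suppose that at a point $x$ we have numbers $g_1,\dots,g_m\in[0,1]$ and $g_{m+1}=1/2$ satisfying
$$g_i\le g_{i+1}\quad\text{whenever }\ell_i=0.\tag{3}$$
Divide $[m+1]$ into runs by joining $i$ to $i+1$ when $\ell_i=0$. Draw an independent uniform $U\in[0,1]$ for each run, and for $i$ in that run let $Z_i=1$ exactly when $U\le g_i$. This meets the requirements of a monotone channel at $x$. Subject to (3), the probability of each outcome is a polynomial of degree at most one in each $g_i$. The polynomial depends only on $x$ and the outcome.

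For $K_0$, give each node of level $i$ an independent value from $\mu_i$. At $x$, let $g_i$ be the value of the level-$i$ node through $x$. Condition (3) holds because the intervals are increasing.

For $K_1$, assign the values from the top down. Roots draw from $\nu_m$. A node of level $i<m$ draws from $\nu_i$ if its parent has value $1$ and it contains no origin. Every other node of level $i$ draws from $\mu_i$. We use these values as before, with one exception. At an origin whose root has value $g$, we take $g_m$ to be
$$\phi(g)=a_0+(g-a_0)\frac{\mu_m(g)}{\nu_m(g)},\qquad a_0=\frac{m-1}{4m}.$$
Note that $a_0\le\phi(g)\le1/2$.

Condition (3) holds at an origin, since there $g_i\in I_i$ for $i<m$. At other points it holds for $i<m$ because no node has a larger value than its parent. It holds for $i=m$ because the only point of a root with $\ell_m=0$ is its origin. Part (1) is now immediate.

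In each tree, the expected fraction of level-$1$ nodes with value $1$ is at least $(1-1/n)\beta^m$. There are $|B|\ge n$ independent trees, and the origins form an $n^{-m}$ fraction of the points. Part (2) follows with $\alpha=\beta^m/2$.

*Indistinguishability.* Each level has $|B|n^{m-1}\le n^{m+1}$ nodes. The probability that some node contains more than $J$ of the sampled points is at most $mn^{m+1}n^{-\gamma(J+1)}=o(1)$. The probability that some origin is sampled twice is at most $|B|n^{-2-2\gamma}=o(1)$.

Fix sampled points for which neither event occurs, and fix outcomes for all their bits. The probability of these outcomes is a polynomial in the node values and in one extra unknown for each origin, namely the number $g_m$ used there. It is the same polynomial for both channels. Its degree is at most $J$ in each node value and at most one in each extra unknown.

Take its expectation over the levels $1,\dots,m-1$ in this order. Given the higher levels, the values on level $i$ are independent and have the same first $J$ moments in both channels. So the two polynomials remain equal after each step. The values on level $m$ are independent, their first $J$ moments also agree, and for $0\le u\le J$,
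$$\mathrm E_{\nu_m}[g^u\phi(g)]=a_0\mathrm E_{\nu_m}[g^u]+\mathrm E_{\mu_m}[g^u(g-a_0)]=\mathrm E_{\mu_m}[g^{u+1}].$$
The two expectations are therefore equal, which proves part (3). ■

### 4.2 Checking the inequalities in pairs

Let $m=j-2$ and $n=2^{b^2}$. The inputs lie in the field $G=\mathbb F_n$, which we identify additively with the $b\times b$ matrices over $\mathbb F_2$. Let $\chi(a)$ be the first entry of the matrix $a$. Choose distinct nonzero $a_1,\dots,a_m\in G$, and regard an input tuple $x\in G^j$ as the point with
$$t=(x_{m+1},x_{m+2}),\qquad\ell_i=x_i+x_{m+1}+a_ix_{m+2}.$$
For $i\le m$, changing $x_i$ changes only $\ell_i$.

For $Z\in\{0,1\}^j$, call $(x,Z)$ *legal* if $Z_i\le Z_{i+1}$ for every $i\le m$ with $\ell_i=0$, and
$$Z_{m+1}+Z_{m+2}=\chi(x_{m+1})\chi(x_{m+2})\pmod2.\tag{4}$$
Equation (4) is the relation of Popescu and Rohrlich [20]. It will force $Z_{m+1}$ to be unbiased.

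**Lemma 14** *There is a randomized encoding of legal pairs $(x,Z)$ by outputs $Y_1,\dots,Y_j$ of $O_j(b)$ bits each, together with decoding functions $z_i(Y_{-i})$ and, for each pair of parties, a check on their two inputs and outputs, such that:*

*(1) An encoding passes all the checks and has $z_i=Z_i$ for every $i$.*

*(2) If an arbitrary $(x,Y)$ passes all the checks, then $(x,z)$ is legal.*

*(3) In an encoding, the distribution of $Y_{-i}$ depends only on $x_{-i}$ and $Z_i$.*

PROOF: A pair is legal exactly when (4) holds and, for each $i\le m$, there are vectors $e_i,e_i',e_i''\in\mathbb F_2^b$ with
$$\ell_ie_i=e_i',\qquad Z_i(1+Z_{i+1})=\langle e_i',e_i''\rangle.$$
The encoder chooses such vectors and splits each into $j$ uniformly random additive shares, one per party. It splits $Z_i$ into $j-1$ shares, held by the parties other than $i$. We define $z_i$ as the sum of these shares. Let $W_i$ be all the shares held by party $i$.

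Each $\ell_i$ is a sum of functions of single inputs, and the equations are quadratic. After we substitute the shares, the whole system therefore takes the form
$$\sum_{\{i,l\}}F_{il}(x_i,x_l,W_i,W_l)=0\tag{5}$$
in the group $H=\mathbb F_2^{m(b+1)+1}$. Here the sum is over unordered pairs of parties.

Party $i$ outputs $W_i$ and elements $y_{il}\in H$ for $l\ne i$. These elements are chosen uniformly subject to
$$y_{il}+y_{li}=F_{il}\ \text{ for each pair},\qquad\sum_{l\ne i}y_{il}=0\ \text{ for each party}.$$
The check of a pair verifies the equation of that pair and the equations of its two members. Adding all these equations gives (5), which proves part (2).

Fix $i$, and suppose (5) holds. The equations of the other parties and of the pairs among them are solvable: satisfy the pair equations first, and then choose each $y_{li}$. Any such solution extends in exactly one way to a solution of all the equations. Indeed, the pair equations determine each $y_{il}$, and (5) then implies the equation of party $i$.

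This proves part (1). It also shows that the elements output by the other parties are uniform on a set determined by $(x_{-i},W_{-i})$. Finally, $W_{-i}$ lacks one share of every secret except $Z_i$, so its distribution depends only on $Z_i$. This proves part (3). ■

### 4.3 Combining the two

PROOF OF THEOREM 11: It suffices to treat $n=2^{b^2}$ and $0<\gamma<1$. Rounding $n$ down to this form loses a factor $n^{o(1)}$, which is absorbed by decreasing $\gamma$. Unused input or output symbols do not change the distance to the model, because by Observation 2 we may map them onto used symbols.

For $u\in\{0,1\}$, define $p_u$ as follows. Draw $x$ uniformly, draw $Z_1,\dots,Z_{m+1}$ from the channel $K_u$, define $Z_{m+2}$ by (4), and encode.

For $K_0$, the distribution of $Z_i$ does not depend on $x_i$ for any $i\in[j]$. By Lemma 14(3), $p_0$ satisfies the list. By Lemma 13(3), the random distributions $p_0$ and $p_1$ cannot be distinguished with $n^2n^{m-1-\gamma}=n^{j-1-\gamma}$ samples. It remains to show that $p_1$ is far from the model whenever the event of Lemma 13(2) occurs.

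Let $\epsilon=\alpha/(2j^3)$. Suppose that $q$ satisfies the list and $|p_1-q|\le\epsilon$. The inputs are independent under $q$, so $q(y\mid x)$ is defined on a product set. Extend it to all $x$ by treating each input symbol of probability zero as a fixed symbol of positive probability. Let $q'$ have uniform inputs and this conditional distribution. Then $q'$ satisfies the list and $|p_1-q'|\le2\epsilon$. So the probabilities of any event under $p_1$ and $q'$ differ by at most $\epsilon$.

Under $q'$, let $f(x)$ be the probability given $x$ that some check fails, and let $h_i(x)=\Pr[z_i=1\mid x]$. The function $h_i$ does not depend on $x_i$. The failure probability of one check depends only on the two inputs it involves, and its average is at most $\epsilon$. Hence
$$\mathrm Ef(x)\le j^2\epsilon/2\tag{6}$$
for every random $x$ in which each pair of inputs is uniform on $G^2$.

Let $x^0$ be uniform. Obtain $x^i$ from $x^{i-1}$ by changing the $i$-th input so that $\ell_i=0$. The choice of the $a_i$ ensures that (6) applies to each $x^i$. By Lemma 14(2),
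$$h_i(x^{i-1})=h_i(x^i)\le h_{i+1}(x^i)+f(x^i)\qquad\text{for }i\le m.\tag{7}$$

For $u,v\in\{0,1\}$, obtain $x^{uv}$ from $x^m$ by adding $u$ and $v$ to the first entries of inputs $m+1$ and $m+2$. Inequality (6) applies to these four tuples as well. We can write
$$h_{m+1}(x^{uv})-\tfrac12=\xi_v,\qquad h_{m+2}(x^{uv})-\tfrac12=\zeta_u.$$
The right side of (4) equals $1$ at exactly one of the four tuples. There $|\xi_v+\zeta_u|\le f(x^{uv})$, and at the other three $|\xi_v-\zeta_u|\le f(x^{uv})$. Going once around this cycle gives $2|\xi_0|\le\sum_{u,v}f(x^{uv})$. With (6) and (7), we obtain
$$\mathrm E\,(h_1(x^0)-\tfrac12)_+\le(m+2)j^2\epsilon/2=\alpha/4.$$

On the other hand, under $p_1$ we have $z_1=1$ with certainty on at least an $\alpha$ fraction of the inputs. So the same expectation is at least $\alpha/2-\epsilon>\alpha/4$, a contradiction. ■

## 5 Lower bounds for lists with small groups

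In this section every variable is a *word*, that is, an element of $G=\mathbb F_2^b$, and $n=2^b$. Each list is fixed while $b$ grows. Given $0<\gamma<1$, we set $m=\lceil7/\gamma\rceil$. All our lists will have $D\le n^5$ and $n^{m+1}\le d\le n^{m+6}$. Consequently,
$$D\le d^\gamma\qquad\text{and}\qquad d^{1-\gamma}\le n^{m-1}.$$

### 5.1 Checking equations by independence

A *system* has input words $X_0,\dots,X_m$, a constant number of secret words, and a constant number of equations. Each equation says that a constant number of terms sum to zero in $G$. A term is a constant, an input, a linear function of a secret, or a bilinear function of two secrets, which may coincide. The *shape* of the system records which words occur in which terms. A bit is represented as the first coordinate of a word.

**Lemma 15** *For any system there are helper words and checks with the following properties. Each check involves at most five words, of which at most one is an input. These sets of words depend only on the shape.*

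*(1) Each secret is decoded as the sum of three helpers, called its shares. If all checks pass, then the inputs and the decoded secrets solve the system.*

*(2) Every solution has a randomized encoding that passes all checks. In this encoding, the distribution of the helpers in a check depends only on the value of the input in that check, if there is one.*

PROOF: Split each secret into three uniformly random additive shares, and expand the terms. Each equation becomes $\sum_{u=1}^Uf_u=0$, where $f_u$ is an input or a function of at most two shares. For each equation, draw fresh uniform words $a_0=a_0'$ and $r_1,\dots,r_U$, and put
$$a_u=a_{u-1}+f_u+r_u,\qquad a_u'=a_{u-1}'+r_u.$$
The checks are these relations, together with $a_0=a_0'$ and $a_U=a_U'$. Their sum is the original equation, which proves part (1).

In an encoding, any two distinct shares are uniform and independent. Given all the shares and inputs, each of $(a_{u-1},r_u)$, $(a'_{u-1},r_u)$, $a_0'$ and $a_U'$ is uniform. The remaining word of each check is determined by the check. This proves part (2). ■

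The *statement of a check* has the words of that check as one group, and each remaining input as a group of its own. By Lemma 15(2), these statements hold whenever the input tuple is uniform and the helpers encode a solution, however that solution is chosen.

If $q$ satisfies these statements, its inputs are mutually independent, since some check contains no input. Let $f(x)$ be the probability under $q$ that some check fails, given $X=x$. Put $f(x)=1$ if $x$ has probability zero.

**Lemma 16** *Suppose that $p$ has uniform inputs and fails some check with probability at most $\epsilon$. Suppose that $q$ satisfies the statements of all the checks and $|p-q|\le\epsilon$. Then $\mathrm Ef(x)=O(\epsilon)$ for every random $x$ whose coordinates are individually uniform. The constant depends only on the shape.*

PROOF: Each coordinate of $x$ has probability at most $\epsilon$ of lying outside the corresponding support under $q$. On the product of these supports, the conditional failure probability of a check is a function of at most one coordinate. Its mean under $q$ is at most $2\epsilon$, so it contributes at most $3\epsilon$ when that coordinate is uniform. Sum over the coordinates and the checks. ■

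### 5.2 High accuracy, and identity statements

**Theorem 17** *For every $0<\gamma<1$ there are a list $\Sigma$ with $D\le d^\gamma$ and a constant $c>0$ such that the following hold for all large $n=2^b$.*

*(1) A $(c/\log d)$-test for $M(\Sigma)$ requires $d^{1-\gamma}$ samples.*

*(2) There is an explicit distribution $P_A$ for each group $A$ such that a $c$-test for*
$$\{q\in M(\Sigma):q_A=P_A\text{ for all groups }A\}$$
*requires $d^{1-\gamma}$ samples.*

Taking $\gamma=1/4$ in part (1) shows that, for some fixed $k$, the constant in Theorem 9(1) must be at least $2^{\Omega(1/\epsilon)}$. By Proposition 4, $\tilde O(d)$ samples suffice in both parts.

PROOF: *The list.* Let $\pi_0$ rotate a word one place to the left, and let $\pi_1$ rotate it and then flip the last bit. Both are affine bijections. From any word $a$ we can reach any word $a'$ by $b$ applications of these maps. After $u$ steps, the word consists of the last $b-u$ bits of $a$ followed by the first $u$ bits of $a'$.

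The secrets are copies $S_i$ of the inputs, bits $Z_1,\dots,Z_{m+1}$, and words $e_i,S_i^0,S_i^1$ for $i\in[m]$. The equations are $S_i=X_i$ for $0\le i\le m$ and, for $i\in[m]$ and $v\in\{0,1\}$,
$$Z_i(1+Z_{i+1})=\langle e_i,S_i+S_0\rangle,\qquad S_i^v=S_i+Z_i\,(\pi_vS_i+S_i).$$
Thus $Z_i\le Z_{i+1}$ when $X_i=X_0$. Also $S_i^v$ equals $X_i$ if $Z_i=0$, and $\pi_vX_i$ if $Z_i=1$.

The list $\Sigma$ consists of the following statements:

- the statements of all the checks;
- the statement whose groups are the triple of shares of $Z_{m+1}$ and each input separately;
- for each $i$ and $v$, the statement whose groups are the triple of shares of $S_i^v$ and each input other than $X_i$ separately.

*The distributions.* Apply Lemma 13 with $1/2$ in place of $\gamma$, taking $t=x_0$ and $\ell_i=x_i+x_0$. Define $p_0$ and $p_1$ by drawing $x$ uniformly, drawing $Z$ from $K_0$ or $K_1$, completing these to a solution, and encoding. The words that represent bits are padded with zeros. The two cannot be distinguished with $n^{m-1}$ samples.

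Under $p_0$, the bit $Z_i$ is independent of $X_i$ given $X_{-i}$. So $S_i^v$ is uniform given $X_{-i}$. Also $Z_{m+1}$ is unbiased given $X$. Hence $p_0\in M(\Sigma)$. The distribution of each group $A$ is the same for all outcomes of $K_0$, and we call it $P_A$. By Lemma 13(1), under $p_1$ each $S_i^v$ is within $2n^{-m}$ of uniform.

*The distance.* Assume the event of Lemma 13(2). Let $q\in M(\Sigma)$ satisfy $|p_1-q|\le\epsilon$, where $\epsilon\ge2n^{-m}$. Under $q$, put
$$h_i(x)=\Pr[Z_i=1\mid X=x],\qquad w_i(a)=n\Pr[X_i=a],\qquad w_i^v(a)=n\Pr[S_i^v=a],$$
with $h_i(x)=0$ if $x$ has probability zero. For uniform $a$, the means of $|w_i(a)-1|$ and $|w_i^v(a)-1|$ are at most $2\epsilon$.

Let $x_i=a$, and let $x'$ be $x$ with this coordinate replaced by $a'=\pi_va$. Suppose first that both tuples have positive probability, and condition on $X_{-i}=x_{-i}$. This changes neither the distribution of $X_i$ nor that of $S_i^v$. When all checks pass, each of the disjoint events $\{X_i=a,Z_i=1\}$ and $\{X_i=a',Z_i=0\}$ implies $S_i^v=a'$. Hence
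$$w_i^v(a')\ge w_i(a)\big(h_i(x)-f(x)\big)+w_i(a')\big(1-h_i(x')-f(x')\big).$$
Both brackets lie in $[-1,1]$, so
$$h_i(x)-h_i(x')\le f(x)+f(x')+|w_i(a)-1|+|w_i(a')-1|+\sum_{u\in\{0,1\}}|w_i^u(a')-1|.\tag{8}$$
This also holds if either tuple has probability zero, since $f=1$ there.

Let $x^0$ be uniform, and obtain $x^i$ from $x^{i-1}$ by replacing coordinate $i$ with coordinate $0$. Carry out this replacement in $b$ steps using $\pi_0$ and $\pi_1$. Every tuple on the way has individually uniform coordinates. By (8) and Lemma 16,
$$\mathrm E\,\big(h_i(x^{i-1})-h_i(x^i)\big)_+=O(b\epsilon).$$
Moreover $h_i(x^i)\le h_{i+1}(x^i)+f(x^i)$. The statement about $Z_{m+1}$ gives $h_{m+1}\le1/2+\epsilon$ everywhere. Adding these bounds, we get
$$\mathrm E\,(h_1(x^0)-\tfrac12)_+=O(b\epsilon).$$
By Lemma 13(2), the left side is at least $\alpha/2-2\epsilon$. This is impossible when $\epsilon$ is a small enough multiple of $1/b$. Since $b=\Theta(\log d)$, part (1) follows.

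For part (2), suppose in addition that $q_A=P_A$ for all groups. Then $f=0$, $w_i=w_i^v=1$ and $h_{m+1}=1/2$ identically. The same chain of inequalities gives $h_1\le1/2$ everywhere, so $\epsilon\ge\alpha/4$. ■

### 5.3 Running time

The randomized Exponential Time Hypothesis says that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$. By the sparsification lemma [16], the formulas may be taken to have $O(v)$ clauses, at the cost of decreasing $c_0$.

A clause can be written as two quadratic equations over $\mathbb F_2$ with one new unknown. So the hypothesis implies that, for some $c_1>0$, no bounded-error algorithm decides the solvability of $v$ quadratic equations in $v$ unknowns in time $O(2^{c_1v})$.

**Theorem 18** *Assume the randomized Exponential Time Hypothesis. For every $0<\gamma<1$ and every $a\ge1$, there are a list $\Sigma$ with $D\le d^\gamma$ and a constant $\epsilon>0$ such that no algorithm, given $n=2^b$, $\epsilon$-tests $M(\Sigma)$ for all large $b$ with at most $d^{1-\gamma}$ samples in time $d^a$.*

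For $\gamma\le1/2$, Theorem 9 tests this same list with $O(\sqrt d)$ samples, and also with $\tilde O(d)$ samples and time.

PROOF: Fix an integer $L>a(m+6)/c_1$. Given $v$ quadratic equations in $v$ unknowns, let $b=\lceil v/L\rceil$. Pad the equations to the form $Q(w)=y$, where $w,y\in G^L$ and $Q(0)=0$. Consider the system with secrets $w$, $S_i$ and $e_i$ and equations
$$S_i=X_i,\qquad Q(w)=\Big(1+\sum_{i=1}^m\langle e_i,S_i+S_0\rangle\Big)\,y.$$
If we include zero terms where necessary, its shape depends only on $m$ and $L$. Let $\Sigma$ consist of the statements of its checks.

Define $p$ by drawing $x$ uniformly. If the coordinates of $x$ are not all equal, choose the $e_i$ so that the bracket vanishes, set $w=0$, and encode. Otherwise, which happens with probability $n^{-m}$, set all helpers to zero. A sample of $p$ can be generated in time polynomial in $v$.

Suppose that $Q(w)=y$ has a solution. Encoding that solution on the constant tuples gives a member of $M(\Sigma)$ within $2n^{-m}$ of $p$. A test using at most $n^{m-1}$ samples therefore passes $p$ with probability at least $2/3-o(1)$.

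Suppose that there is no solution. Then some check fails whenever the inputs are all equal, so every $q\in M(\Sigma)$ has $f=1$ on constant tuples. Apply Lemma 16 to a uniformly random constant tuple. It shows that, for large $n$, the distance from $p$ to $M(\Sigma)$ exceeds a constant $\epsilon>0$ depending only on $m$ and $L$. An $\epsilon$-test therefore outputs FAIL with probability at least $2/3$.

Such a test decides solvability in time $d^a\,\mathrm{poly}(v)\le2^{a(m+6)b}\,\mathrm{poly}(v)=O(2^{c_1v})$, contradicting the hypothesis. ■
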